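# A HALF-DIMENSION PRINCIPLE FOR NONSMOOTH VARIATIONAL INEQUALITIES WITH THE TRIANGLE INEQUALITY ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we locate solutions of nonsmooth variational inequalities in $\mathbb R^n$ for which $h(x;\cdot)$ is positively homogeneous and the bifunction $h(x;y-x)$ satisfies the triangle inequality and is upper semicontinuous in $x$. On a polytope, we prove that some solution lies on a face of dimension at most $\lfloor d/2\rfloor$, where $d$ is the dimension of the affine hull of the solution set. This bound is attained for every $d$, even by problems with weak sharp solutions. On an arbitrary compact convex set, some solution lies in the closure of the union of the faces of dimension at most $\lfloor n/2\rfloor$. If Takahashi's condition also holds, the solution set is a union of faces, and so, in the compact case, it contains an extreme point.

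2020 *Mathematics Subject Classification.* 49J40, 49J52, 47H10, 52B11.

*Key words and phrases.* Nonsmooth variational inequalities, triangle inequality, faces of convex sets, weak sharp solutions, Takahashi's condition.

## 1. Introduction

In 1958, Bauer [6] proved that a lower semicontinuous concave function on a compact convex set attains its minimum at an extreme point. This extends the basic fact that a linear program on a polytope is solved at a vertex. Later results, such as those of Dubins [14] and Pataki [19], place solutions of optimization problems with additional constraints on faces of small dimension. No such principle holds for variational inequalities in general, since even a strongly monotone problem may have its only solution in the interior.

In the early 1990s, Oettli and Théra [18] and Blum and Oettli [9] extended the principles of Ekeland and Takahashi to bifunctions that satisfy the triangle inequality; see also [7] and, for a weaker hypothesis, [11]. Al-Homidan, Alshahrani and Ansari [2] showed that, for such bifunctions, Takahashi's condition yields weak sharp solutions, a notion going back to [10, 17]. They concluded by applying their theorem to nonsmooth variational inequalities through the substitution $F(x,y)=h(x;y-x)$. For subsequent work on weak sharpness, see [3, 21].

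Since $h(x;\cdot)$ models a directional derivative, it is usually positively homogeneous [5]. The substitution in [2] therefore imposes homogeneity and the triangle inequality on the same bifunction. To our knowledge, the effect of this combination has not been studied. If $h(x;\cdot)$ is linear, the problem collapses to the minimization of a linear function (Remark 2.3). Without linearity, there are many other examples (Example 2.4). We ask how much of the extreme point principle survives in this class.

The purpose of this paper is to show that, on polytopes, exactly half of it survives. We assume that $F$ is upper semicontinuous in its first argument, which is automatic if $h(x;v)\le M\|v\|$. If the solution set has affine dimension $d$, then some solution lies on a face of dimension at most $\lfloor d/2\rfloor$, whatever the dimension of the polytope (Theorem 3.1). A weaker statement holds on every compact convex set in $\mathbb R^n$ (Theorem 3.2). The bound cannot be improved, even for problems with weak sharp solutions (Theorem 4.2). Takahashi's condition, in contrast, lowers it to zero (Theorem 4.4). The proof also gives the sharp bound $\lfloor d/r\rfloor$ on polytopes for variational inequalities defined by an upper semicontinuous map with compact convex values, any $r$ of which have a common point.

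The closest results that we know belong to convex geometry. Lawrence and Soltan [16] showed that a point of a sum of line-free closed convex sets in $\mathbb R^n$ lies in a sum of faces of total dimension at most $n$. Dobbins [12] proved that each point of an $rk$-dimensional polytope is the barycenter of $r$ points of its $k$-dimensional faces; see also [8, 13]. These theorems represent a given point. We need, and prove, a fixed point statement of a similar kind, in which the weights are not prescribed. We take the use of general position from [12], and the distance to a union of faces as a test function from Blagojević, Frick and Ziegler [8].

## 2. Formulations and Preliminaries

Throughout, $\mathbb R^n$ carries the Euclidean norm, $n\ge1$, and $K\subset\mathbb R^n$ is nonempty, closed and convex. Given $h:K\times\mathbb R^n\to\mathbb R$, we write $F(x,y)=h(x;y-x)$. The nonsmooth variational inequality problem (NVIP) asks for $\bar x\in K$ with

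$$h(\bar x;y-\bar x)\ge0\quad\text{for all }y\in K. \tag{2.1}$$

We write $S$ for its solution set and $\phi(x)=\sup_{y\in K}[-F(x,y)]$ for its gap function. Following [2], the problem has *weak sharp solutions* if $\operatorname{dist}(x,S)\le\phi(x)$ on $K$. It satisfies *Takahashi's condition* with constant $c>0$ if

$$\text{for each }x\in K\setminus S\text{ there is }y\in K\setminus\{x\}\text{ with }F(x,y)+c\|y-x\|\le0. \tag{2.2}$$

The triangle inequality for $F$ is

$$F(x,y)\le F(x,z)+F(z,y)\quad\text{for all }x,y,z\in K. \tag{2.3}$$

In this setting, the main result of [2] reads as follows. We state it for comparison only.

**Theorem 2.1** ([2, Theorem 3.1]). *Suppose that $F$ vanishes on the diagonal, is lower semicontinuous in its second argument and satisfies (2.3), and that $\phi$ is finite at some point. If (2.2) holds with $c=1$, then NVIP (2.1) has weak sharp solutions.*

**Definition 2.2.** We call $h$ *triangular* on $K$ if

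(i) $h(x;tv)=t\,h(x;v)$ for all $x\in K$, $v\in\mathbb R^n$ and $t\ge0$;

(ii) $F$ satisfies (2.3);

(iii) $F(\cdot,y)$ is upper semicontinuous on $K$ for each $y\in K$.

Condition (iii) implies that $S$ is closed. If (ii) holds and, for some $M$,

$$h(x;v)\le M\|v\|\quad\text{for all }x\in K,\ v\in\mathbb R^n, \tag{2.4}$$

then $F$ is $M$-Lipschitz in each argument. In that case, both (iii) and the semicontinuity in Theorem 2.1 hold.

**Remark 2.3.** For $h(x;v)=\langle Ax,v\rangle$, inequality (2.3) says that $\langle Az-Ax,y-z\rangle\ge0$ for all $x,y,z\in K$. Fix $z$ in the relative interior of $K$. Then $Az-Ax$ is orthogonal to $K-K$ for every $x$, so (2.1) is the problem of minimizing $\langle Az,\cdot\rangle$ over $K$.

**Example 2.4.** (a) If $p:\mathbb R^n\to\mathbb R$ is sublinear, then $h(x;v)=p(v)$ is triangular. When $p$ is a maximum of finitely many linear functions, $S$ is the weak Pareto set of these functions.

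(b) Let $K$ have diameter $D<\infty$, and let $A:K\to\mathbb R^n$ satisfy $\langle Az-Ax,z-x\rangle\ge\beta\|Az-Ax\|^2$ for some $\beta>0$. Every Lipschitz strongly monotone map has this property. Then

$$h(x;v)=\langle Ax,v\rangle+\rho\|v\|$$

is triangular whenever $\rho\ge 3D/(4\beta)$.

Only (2.3) needs proof. Put $u=z-x$, $w=y-z$ and $b=Az-Ax$. Then

$$F(x,z)+F(z,y)-F(x,y)=\langle b,w\rangle+\rho\,(\|u\|+\|w\|-\|u+w\|).$$

We may assume $u,w\ne0$. Let $\delta$ be the distance between $u/\|u\|$ and $w/\|w\|$. The claim follows from the two estimates

$$\|u\|+\|w\|-\|u+w\|=\frac{\|u\|\|w\|\delta^2}{\|u\|+\|w\|+\|u+w\|}\ge\frac{\|u\|\|w\|\delta^2}{3D},$$

$$\langle b,w\rangle\ge\|w\|\Big(\frac{\beta\|b\|^2}{\|u\|}-\|b\|\delta\Big)\ge-\frac{\|u\|\|w\|\delta^2}{4\beta}.$$

We use standard facts about convex sets from [20]. The dimension of a set means the dimension of its affine hull. For $x\in K$, let

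$$C(x)=\{t(y-x):t\ge0,\ y\in K\},\qquad N(x)=\{\xi:\langle\xi,y-x\rangle\le0\text{ for all }y\in K\}.$$

Let $G(x)$ be the face of $K$ that contains $x$ in its relative interior, and let $V(x)$ be the linear subspace parallel to $G(x)$. Then $N(x)\perp V(x)$. We count $K$ as a face of itself. The *$k$-skeleton* $K^{(k)}$ is the union of the faces of dimension at most $k$. Finally,

$$K(\xi)=\{x\in K:\xi\in N(x)\}$$

is the face on which $\langle\xi,\cdot\rangle$ attains its maximum.

**Definition 2.5.** Let $r\ge2$ be an integer. We call $h$ *$r$-compatible* on $K$ if it satisfies (i) and (iii) of Definition 2.2, each $h(x;\cdot)$ is subadditive on $C(x)$, and

$$\sum_{i=1}^r h(x_i;v_i)\ge0\quad\text{whenever }x_i\in K,\ v_i\in C(x_i)\text{ and }\sum_{i=1}^r v_i=0. \tag{2.5}$$

For instance, let $T:K\rightrightarrows\mathbb R^n$ be upper semicontinuous with nonempty compact convex values, any $r$ of which have a common point. Then $h(x;v)=\max_{\xi\in T(x)}\langle\xi,v\rangle$ is $r$-compatible.

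The next lemma shows that, in a triangular problem, no two points have opposite feasible directions of descent, however far apart they are.

**Lemma 2.6.** *Every triangular $h$ is $2$-compatible.*

*Proof.* Let $u,v\in C(x)$, and write $v=\beta(y-x)$ with $\beta>0$ and $y\in K$. For small $t>0$, the points

$$z_t=x+\frac{t}{1-t\beta}\,u,\qquad y_t=z_t+t\beta(y-z_t)=x+t(u+v)$$

belong to $K$. Dividing $F(x,y_t)\le F(x,z_t)+F(z_t,y_t)$ by $t$, we obtain

$$h(x;u+v)\le\frac{h(x;u)}{1-t\beta}+\beta F(z_t,y).$$

Letting $t\downarrow0$ and using (iii), we get $h(x;u+v)\le h(x;u)+h(x;v)$.

Now let $v\in C(x)$ and $-v\in C(z)$. Choose $t>0$ with $y=z-tv\in K$. Since $z-x=(y-x)+tv$, subadditivity and (2.3) give

$$F(x,z)\le F(x,y)+t\,h(x;v)\le F(x,z)+t\,h(z;-v)+t\,h(x;v).$$

Hence $h(x;v)+h(z;-v)\ge0$. □

Let $\Lambda=\{\lambda\in[0,1]^r:\sum_i\lambda_i=1\}$. The following lemma is our fixed point tool.

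**Lemma 2.7.** *Let $K$ be compact and $\Omega\subset K$ be closed. Suppose that there are $a_1,\dots,a_r\in\mathbb R^n$ such that*

$$\text{for each }\xi\in\mathbb R^n,\text{ at least one of the faces }K(\xi+a_i)\text{ is contained in }\Omega. \tag{2.6}$$

*Then, for every continuous $f:K\to K$, there exist $x_1,\dots,x_r\in\Omega$ and $\lambda\in\Lambda$ with*

$$\sum_{i=1}^r\lambda_if(x_i)=\sum_{i=1}^r\lambda_ix_i. \tag{2.7}$$

*Proof.* By (2.6), $\Omega\neq\emptyset$. For $\mathbf x=(x_1,\dots,x_r)\in K^r$ and $\lambda\in\Lambda$, put $w(\mathbf x,\lambda)=\sum_i\lambda_i(f(x_i)-x_i)$. Let $B_R$ be the closed ball of radius $R>0$ about the origin. To each $(\xi,\mathbf x,\lambda)\in B_R\times K^r\times\Lambda$, assign the set

$$\operatorname*{argmax}_{\eta\in B_R}\langle\eta,w(\mathbf x,\lambda)\rangle\ \times\ \prod_{i=1}^rK(\xi+a_i)\ \times\ \operatorname*{argmin}_{\mu\in\Lambda}\sum_{i=1}^r\mu_i\operatorname{dist}(x_i,\Omega).$$

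This map has a closed graph and nonempty convex values. By Kakutani's theorem [15], it has a fixed point $(\xi,\mathbf x,\lambda)$.

By (2.6), some $x_i$ lies in $\Omega$. The minimum in the last factor is therefore zero, so $x_i\in\Omega$ whenever $\lambda_i>0$. Since $\xi+a_i\in N(x_i)$, we also have

$$R\|w(\mathbf x,\lambda)\|=\langle\xi,w(\mathbf x,\lambda)\rangle\le-\sum_i\lambda_i\langle a_i,f(x_i)-x_i\rangle\le\max_i\|a_i\|\operatorname{diam}K.$$

Replacing each $x_i$ with $\lambda_i=0$ by a point of $\Omega$ does not change $w$. As $R$ is arbitrary, the infimum of $\|w\|$ on $\Omega^r\times\Lambda$ is zero. It is attained by compactness. □

**Lemma 2.8.** *Let $K$ be compact and $h$ be $r$-compatible. If a closed set $\Omega\subset K$ satisfies (2.6) for some $a_1,\dots,a_r$, then $S\cap\Omega\ne\emptyset$.*

*Proof.* Suppose that $S\cap\Omega=\emptyset$. The relatively open sets $\{x\in\Omega:F(x,y)<0\}$, $y\in K$, then cover $\Omega$. Take a finite subcover, given by $y_1,\dots,y_m$, and a subordinate continuous partition of unity $\psi_1,\dots,\psi_m$. Define $f(x)=\sum_j\psi_j(x)y_j$. Since $F(x,\cdot)$ is convex on $K$, we have $F(x,f(x))<0$ on $\Omega$.

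Extend $f$ to a continuous map $K\to K$ by Tietze's theorem followed by the projection onto $K$. Let $x_i\in\Omega$ and $\lambda$ be given by Lemma 2.7. The vectors $v_i=\lambda_i(f(x_i)-x_i)\in C(x_i)$ sum to zero, while

$$\sum_ih(x_i;v_i)=\sum_i\lambda_iF(x_i,f(x_i))<0.$$

This contradicts (2.5). □

## 3. Solutions on Faces of Low Dimension

We now prove the main result.

**Theorem 3.1.** *Let $K$ be a polytope and $h$ be $r$-compatible on $K$. Then $S\ne\emptyset$, and there are $x_1,\dots,x_r\in S$, not necessarily distinct, such that*

$$\dim G(x_1)+\dots+\dim G(x_r)\le\dim S. \tag{3.1}$$

*In particular, if $h$ is triangular, then NVIP (2.1) has a solution on a face of dimension at most $\lfloor\frac12\dim S\rfloor$.*

*Proof.* Let $\Omega$ be the union of the faces of $K$ that do not meet $S$. There are finitely many faces, so $\Omega$ is closed. By Lemma 2.8, condition (2.6) fails for every $(a_1,\dots,a_r)$. Thus, for every such tuple, there is $\xi$ for which each face $K(\xi+a_i)$ meets $S$. It follows that $S\ne\emptyset$ and that $(\mathbb R^n)^r$ is covered by the cones

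$$Q(x_1,\dots,x_r)=\{(\xi_1-\xi,\dots,\xi_r-\xi):\ \xi\in\mathbb R^n,\ \xi_i\in N(x_i)\},\qquad x_1,\dots,x_r\in S.$$

There are only finitely many distinct cones of this form. They are polyhedral, and hence closed. Those with empty interior lie in a finite union of proper subspaces. Therefore the cones with nonempty interior cover a dense set, and so they cover all of $(\mathbb R^n)^r$.

Let $L$ be the linear span of $S-S$. A real vector space is not a finite union of proper subspaces. Hence we can choose $x_1,\dots,x_r\in S$ so that $Q=Q(x_1,\dots,x_r)$ satisfies

$$\operatorname{int}Q\ne\emptyset\qquad\text{and}\qquad \operatorname{span}\big(Q\cap(L^\perp)^r\big)=(L^\perp)^r. \tag{3.2}$$

We first show that the sum $V(x_1)+\dots+V(x_r)$ is direct. Let $v_i\in V(x_i)$ and $\sum_iv_i=0$. Since $N(x_i)\perp V(x_i)$, the vector $(v_1,\dots,v_r)$ is orthogonal to $Q$. By the first part of (3.2), it is zero.

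Next, we show that $V(x_j)\subset L$ for every $j$. Let $(a_1,\dots,a_r)\in Q\cap(L^\perp)^r$, and choose $\xi$ with $\xi+a_i\in N(x_i)$ for all $i$. Since $x_j-x_i\in L$,

$$\langle\xi,x_j-x_i\rangle=\langle\xi+a_i,x_j-x_i\rangle\le0\quad\text{for all }i,j.$$

Interchanging $i$ and $j$ shows that equality holds. So $x_j$ also maximizes $\langle\xi+a_i,\cdot\rangle$ over $K$, that is, $\xi+a_i\in N(x_j)$ for all $i,j$. Consequently, $a_1-a_2\perp V(x_j)$. By the second part of (3.2), the differences $a_1-a_2$ obtained in this way span $L^\perp$. Hence $V(x_j)\subset L$.

We have proved that $V(x_1)\oplus\dots\oplus V(x_r)\subset L$, which gives (3.1). The last assertion follows from Lemma 2.6. □

For example, if the solutions of a triangular problem on a polytope lie on a line, then one of them is a vertex.

For a general convex set, we replace the finiteness of the family of faces by a measure argument. The required smallness of the set of normals to large faces goes back to Anderson and Klee [4]. We prove it with Minty's parametrization, following Alberti and Ambrosio [1].

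**Theorem 3.2.** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $h$ be $r$-compatible on $K$. Then $S$ meets the closure of $K^{(\lfloor n/r\rfloor)}$. In particular, if $h$ is triangular, then $S$ meets the closure of $K^{(\lfloor n/2\rfloor)}$.*

*Proof.* Put $k=\lfloor n/r\rfloor$, so that $k+1\le n<r(k+1)$. Let

$$\Sigma=\{\xi\in\mathbb R^n:\dim K(\xi)\ge k+1\}.$$

Let $P_K$ be the metric projection onto $K$. The map $\pi(w)=w-P_K(w)$ is Lipschitz, and it takes the constant value $\xi$ on $\xi+K(\xi)$.

Let $\mathcal E$ be the countable family of affine subspaces obtained by assigning rational values to $k+1$ of the coordinates. A convex set of dimension at least $k+1$ has a projection with nonempty interior onto some $k+1$ coordinates, so it meets a member of $\mathcal E$. Applying this to $\xi+K(\xi)$, we get $\Sigma\subset\bigcup_{E\in\mathcal E}\pi(E)$.

Consider the set of tuples $(a_1,\dots,a_r)$ for which some $\xi$ satisfies $\xi+a_i\in\Sigma$ for all $i$. It is covered by the images of the countably many Lipschitz maps

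$$\mathbb R^n\times E_1\times\dots\times E_r\to(\mathbb R^n)^r,\qquad(\xi,w_1,\dots,w_r)\mapsto(\pi(w_i)-\xi)_{i=1}^r,$$

where $E_i\in\mathcal E$. Each domain has dimension $n+r(n-k-1)<rn$, so this set has Lebesgue measure zero. Any tuple outside it satisfies (2.6) with $\Omega$ equal to the closure of $K^{(k)}$. Lemma 2.8 completes the proof. □

**Remark 3.3.** (a) The same choice of $a_1,\dots,a_r$ in Lemma 2.7 shows that every continuous $f:K\to K$ satisfies (2.7) at some $r$ points in the closure of $K^{(\lfloor n/r\rfloor)}$. For constant $f$, this is a representation of the type studied in [12, 13, 16].

(b) By working in the affine hull of $K$, we may take $n=\dim K$. Then $K^{(n-1)}$ is the boundary of $K$. For $n\ge2$, the set $K^{(n-2)}$ is obtained from it by removing the relative interiors of the $(n-1)$-dimensional faces, which are open in the boundary. Both skeleta are therefore closed. Hence, for triangular $h$, no closure is needed when $\dim K\le4$.

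(c) For arbitrary compact convex sets, we do not know whether the closure can be omitted, or whether $n$ can be replaced by $\dim S$.

## 4. Weak Sharp Solutions and Takahashi's Condition

We first construct a triangular problem in the plane that has weak sharp solutions but no solution at a vertex. Identify $\mathbb R^2$ isometrically with $H=\{x\in\mathbb R^3:x_1+x_2+x_3=0\}$. Let $\Delta$ be the triangle with vertices

$$p_1=(1,-1,0),\qquad p_2=(0,1,-1),\qquad p_3=(-1,0,1).$$

If $x=\sum_i\alpha_ip_i$ and $\sum_i\alpha_i=1$, then $\langle x,p_i\rangle=3\alpha_i-1$. Thus

$$\Delta=\{x\in H:\langle x,p_i\rangle\ge-1,\ i=1,2,3\},$$

and $\langle x,p_i\rangle\le2$ on $\Delta$.

**Lemma 4.1.** *The bifunction $h_0(x;v)=\langle x,v\rangle+\frac{15}{16}(|v_1|+|v_2|+|v_3|)$, $v\in H$, is triangular on $\Delta$. The corresponding NVIP has weak sharp solutions, and its solution set is the hexagon*

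$$S_0=\{x\in\Delta:\langle x,p_i\rangle\le\tfrac{15}{8},\ i=1,2,3\},$$

*which contains no vertex of $\Delta$.*

*Proof.* Conditions (i) and (iii) of Definition 2.2 are clear. For $x,y,z\in\Delta$, put $u=z-x$ and $w=y-z$. Then

$$F(x,z)+F(z,y)-F(x,y)=\Phi_1+\Phi_2+\Phi_3,$$

where

$$\Phi_i=\begin{cases}u_iw_i,&u_iw_i\ge0,\\[2pt] \min\{|u_i|,|w_i|\}\big(\frac{15}8-\max\{|u_i|,|w_i|\}\big),&u_iw_i<0.\end{cases}$$

Since $|\langle u,p_i\rangle|\le3$, any two coordinates of $u$ differ by at most $3$. The coordinates sum to zero, so

$$u_i-3\le u_j\le3-2u_i\quad(i\ne j),\qquad |u_i|\le2. \tag{4.1}$$

The same bounds hold for $w$.

To prove (2.3), we may suppose that some $\Phi_i$ is negative. Permuting the coordinates, interchanging $u$ and $w$, or changing the signs of both preserves (4.1) and the sum of the $\Phi_i$. We may therefore assume that

$$u_1>\tfrac{15}8,\qquad w_1=-m\ \text{ with }\ 0<m\le u_1\le2,\qquad w_2\ge\tfrac m2\ge w_3.$$

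Then $\Phi_1\ge-m/8$, and (4.1) gives $u_2,u_3\in[-\frac98,-\frac34]$.

Suppose first that $w_2\le\frac32$. Then

$$\Phi_2\ge\tfrac38\min\{\tfrac34,\tfrac m2\}\ge\tfrac{9m}{64}.$$

Also $\Phi_3\ge0$, because $w_3\le1$. So the sum is at least $m/64$.

Suppose next that $w_2=\frac32+\tau$ with $\tau>0$. By (4.1), $w_3\le-2\tau$. Hence

$$\Phi_1\ge-\tfrac14,\qquad\Phi_2=|u_2|(\tfrac38-\tau)\ge\tfrac9{32}-\tfrac98\tau,\qquad\Phi_3\ge\tfrac32\tau,$$

and the sum is again positive. This proves (2.3).

If $x\in S_0$, any two coordinates of $x$ differ by at most $\frac{15}8$. Choose $\mu\in\mathbb R$ with $|x_i-\mu|\le\frac{15}{16}$ for all $i$. For $v\in H$, we have $\langle x,v\rangle=\sum_i(x_i-\mu)v_i$, so $h_0(x;v)\ge0$. Thus $x$ is a solution.

If $x\in\Delta\setminus S_0$, then $\langle x,p_i\rangle=\frac{15}8+\delta$ for some $i$ and some $\delta\in(0,\frac18]$. Since $\|p_i\|^2=2$ and $\langle p_i,p_j\rangle=-1$ for $j\ne i$, the point $x-p_i$ lies in $\Delta$. Moreover, $h_0(x;-p_i)=-\delta$. So $x$ is not a solution, and $\phi(x)\ge\delta$.

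The point $x'=x-\frac\delta2p_i\in\Delta$ satisfies $\langle x',p_i\rangle=\frac{15}8$. The other two numbers $\langle x',p_j\rangle$ are at least $-1$ and sum to $-\frac{15}8$, so both are negative. Therefore $x'\in S_0$, and

$$\operatorname{dist}(x,S_0)\le\delta/\sqrt2\le\phi(x).\qquad\square$$

We pass to higher dimensions by taking products, as Dobbins and Frick [13] do for barycenters.

**Theorem 4.2.** *For all integers $0\le d\le n$, there exist an $n$-dimensional polytope $K$ and a triangular $h$ on $K$, satisfying (2.4), with the following properties: NVIP (2.1) has weak sharp solutions, $\dim S=d$, and no face of dimension less than $\lfloor d/2\rfloor$ contains a solution.*

*Proof.* Write $d=2m+e$ with $e\in\{0,1\}$, and let

$$K=\Delta^m\times[0,1]^e\times[0,1]^{n-d}.$$

Use $h_0$ on each copy of $\Delta$, the zero bifunction on $[0,1]^e$, and $(x;v)\mapsto v$ on each of the last $n-d$ intervals. Let $h$ be the sum of these bifunctions. It is triangular and satisfies (2.4).

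The gap function of $h$ is the sum of the nonnegative gap functions of the factors. Hence

$$S=S_0^m\times[0,1]^e\times\{0\}^{n-d},$$

which has dimension $d$. Each factor problem has weak sharp solutions, and $\operatorname{dist}(x,S)$ is at most the sum of the distances in the factors. Thus $\operatorname{dist}(x,S)\le\phi(x)$.

Every face of $K$ is a product of faces. If it meets $S$, then each of its first $m$ factors has dimension at least one, by Lemma 4.1. □

**Remark 4.3.** The bound $\lfloor d/r\rfloor$ given by (3.1) is sharp for every $r\ge2$. Let $\Delta_r\subset\mathbb R^r$ be a regular simplex centered at the origin, with unit vertices $q_0,\dots,q_r$. Define $T(x)=x+(r-1)\Delta_r$ for $x\in\Delta_r$. The values $T(x_1),\dots,T(x_r)$ all contain $x_1+\dots+x_r$, so the associated $h$ is $r$-compatible. Every $x$ near the origin is a solution, because $0\in T(x)$. No vertex is a solution, because

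$$h(q_i;-q_i)=-1+\frac{r-1}{r}<0.$$

Taking products as above gives the assertion.

Thus weak sharpness does not improve Theorem 3.1. Takahashi's condition does.

**Theorem 4.4.** *Let $h$ be triangular on a nonempty closed convex set $K\subset\mathbb R^n$, and let (2.2) hold for some $c>0$.*

(a) *If $x\in S$, then $G(x)\subset S$. If $K$ is compact, then $S$ contains an extreme point of $K$.*

(b) *Suppose also that (2.4) holds, that $n\ge2$, and that $K$ is compact, has nonempty interior and has a unique outer unit normal at each boundary point. Then $S=K$.*

*Proof.* Passing to the affine hull, we may assume that $K$ has an interior point $y_0$. Both parts rest on the following claim.

*Claim.* Let $x\in S$ and $z_j\in K$, with $z_j\to x$ and $F(x,z_j)\to0$. Suppose that, along any subsequence, every limit of unit vectors $v_j\in C(z_j)$ belongs to the closure of $C(x)$. Then $z_j\in S$ for all large $j$.

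Suppose that the claim fails. By (2.2), after passing to a subsequence, there are unit vectors $v_j\in C(z_j)$ with $h(z_j;v_j)\le-c$ and $v_j\to v$, where $v$ lies in the closure of $C(x)$. Choose $\varepsilon>0$ with $\varepsilon F(x,y_0)<c/2$, and put

$$w_j=v_j+\varepsilon(y_0-z_j),\qquad w=v+\varepsilon(y_0-x).$$

By Lemma 2.6 and upper semicontinuity, $h(z_j;w_j)\le-c/2$ for large $j$.

Choose $v'=s(y-x)$, with $s\ge0$ and $y\in K$, so close to $v$ that $y'=y_0+(v-v')/\varepsilon$ is an interior point of $K$. For $t=1/(s+\varepsilon)$, the point

$$x+tw=\frac{sy+\varepsilon y'}{s+\varepsilon}$$

is also interior. Hence $z_j+tw_j\in K$ for large $j$. Since $x\in S$, inequality (2.3) gives

$$0\le F(x,z_j+tw_j)\le F(x,z_j)+t\,h(z_j;w_j)\le F(x,z_j)-\frac{tc}2.$$

This contradicts $F(x,z_j)\to0$ and proves the claim.

(a) Let $x\in S$ and $y\in G(x)$. For $0\le t<1$, the points $z_t=x+t(y-x)$ lie in the relative interior of $G(x)$, and so they have the same cone $C(z_t)$. By homogeneity, $F(z_t,z_s)\to0$ as $s\to t$. The claim shows that $\{t\in[0,1):z_t\in S\}$ is open in $[0,1)$. This set is also closed in $[0,1)$ and contains $0$, so it equals $[0,1)$. As $S$ is closed, $y\in S$.

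If $K$ is compact, then $S\ne\emptyset$ by Theorem 3.2, and every nonempty face contains an extreme point of $K$.

(b) The outer unit normal $\nu$ is continuous on $\partial K$, and the closure of $C(x)$ is $\{v:\langle\nu(x),v\rangle\le0\}$ for $x\in\partial K$. By (2.4), $F$ is continuous. The claim therefore shows that $S\cap\partial K$ is open in $\partial K$. This set is closed, and it is nonempty by (a). Since $\partial K$ is connected, $\partial K\subset S$.

Now let $z$ be an interior point, let $y\in K\setminus\{z\}$, and put $v=y-z$. Choose $s>0$ with $x=z-sv\in\partial K$. Inequality (2.3) reads

$$(s+1)\,h(x;v)\le s\,h(x;v)+h(z;v).$$

Thus $h(z;v)\ge h(x;v)\ge0$, and $z\in S$. □

**Remark 4.5.** For $d\ge2$, the problems in Theorem 4.2 satisfy the conclusion of Theorem 2.1 and all of its hypotheses other than (2.2). They have no solution at a vertex, so (2.2) fails for every $c>0$, by Theorem 4.4(a). Hence Theorem 2.1 has no converse for nonsmooth variational inequalities, even with a loss in the constant.

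For positively homogeneous $h$ satisfying (2.4), the scope of Theorem 2.1 also depends on the shape of $K$. On a smooth convex body of dimension at least two, it applies only when every point is a solution, by Theorem 4.4(b). On a polytope, every problem in Example 2.4(a) satisfies (2.2) for some $c>0$, because there are only finitely many cones $C(x)$.
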